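# Dimension-Free Alternating Direction HMC, and a $d^2$ Lower Bound for Single-Step HMC with Any Momentum Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Lu and Nowicki introduced Alternating Direction Hamiltonian Monte Carlo (AD-HMC) so that the momentum distribution could be an asymmetrical Gaussian mixture adapted to the target. We show how much this freedom can achieve. For every strongly log-concave $C^2$ target, some Gaussian mixture makes AD-HMC mix in a dimension-free number of iterations, with one leapfrog step in each direction. If the Hessian is also bounded and uniformly continuous, two steps give samples arbitrarily close to independent. Three steps do the same for multimodal targets that are strongly log-concave outside a ball. In contrast, we construct a strongly log-concave target in $\mathbb R^d$ on which ordinary single-step HMC needs $\Omega(d^2)$ iterations, whatever the momentum distribution and the step size.

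## 1. Introduction

Hamiltonian Monte Carlo (HMC; Duane et al., 1987) samples from a density $\mathfrak f=e^{-U}$ on $\mathbb R^d$. It draws a momentum from an auxiliary density $\mathfrak g=e^{-V}$, takes $L$ leapfrog steps for the Hamiltonian $U+V$, and applies a Metropolis–Hastings (MH) test. Each step costs one evaluation of $\nabla U$. The usual proof of reversibility requires $\mathfrak g$ to be symmetric.

Ghosh et al. (2021) removed this requirement. Their AD-HMC moves forward, redraws the momentum, moves backward, and then applies one MH test. They study geometric convergence for targets that are strongly log-concave, either everywhere or outside a ball, with no explicit rate for the leapfrog version. They also fit a Gaussian mixture $\mathfrak g$ to the target, observe faster convergence, and leave open when such a gain can be guaranteed.

Most of the quantitative theory concerns Gaussian momenta. There the cost of HMC scales as $d^{1/4}$ on product targets (Beskos et al., 2013), and upper bounds of this order hold more generally under smoothness conditions (Chen et al., 2023; Zhang et al., 2026). Multimodal targets can be much harder (Mangoubi et al., 2018). For $L=1$, HMC is the Metropolis-adjusted Langevin algorithm (MALA). Its known lower bounds on well-conditioned targets are $\tilde\Omega(\sqrt d)$ from a warm start (Chewi et al., 2021; Wu et al., 2022) and $\tilde\Omega(d)$ for the relaxation time (Lee et al., 2021). Beyond Gaussian noise, Livingstone et al. (2019) study how $V$ affects stability and geometric ergodicity, and Vogrinc et al. (2023) optimize the noise distribution of related first-order proposals. We know of no earlier lower bound that grows with dimension and covers every kinetic energy.

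**Contributions.** We allow $\mathfrak g$ to depend on the target without restriction, and we change nothing else in the algorithms. Let $\beta_n$ be the total variation distance to $\mathfrak f$ after $n$ iterations, averaged over the starting point.

- For every strongly log-concave $C^2$ target and every $\eta>0$, AD-HMC with $L=1$ and a suitable finite Gaussian mixture has $\beta_n\le(3/4)^n+\eta$ (Theorem 1).
- Under mild regularity, $L=2$ gives $\beta_1\le\eta$. So does $L=3$ when strong log-concavity holds only outside a ball (Theorem 2). Neither dimension, conditioning nor multimodality therefore gives a lower bound for AD-HMC that is valid for all momenta.
- There is a target satisfying all these hypotheses on which single-step HMC has spectral gap $O(d^{-2})$, and needs $\Omega(d^2)$ iterations to reach $\beta_n<1/2$, for every momentum distribution (Theorem 3).

On that target, two gradient evaluations per MH test give dimension-free mixing and one does not. Theorems 1 and 2 are existence results: the mixtures are built from full knowledge of $\mathfrak f$, and we do not bound their number of components. The target in Theorem 3 has a finite condition number, which we do not estimate.

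Several ingredients have precedents. Duane et al. (1987) observed that the Hamiltonian guiding the motion may differ from the one in the MH test. We make one function $V$ play both roles, using an elementary case of the Lusin theorem for gradients of Alberti (1991). Velocities built from $(\nabla U)^{-1}$ appear in Livingstone et al. (2019). Koehler et al. (2021) use a lattice encoding to prove that three affine coupling layers are universal in Wasserstein distance. Our encoding is in that spirit, but here $U$ fixes every other layer and the approximation is in total variation. The lower bound uses a convex body of Ball (1991).

Sec. 2 reduces the upper bounds to a transport problem, and Sec. 3 solves that problem. Sec. 4 proves the lower bound and Sec. 5 concludes.

## 2. Preliminaries

### 2.1 The Leapfrog Motion

Dividing the momentum by the step size reduces any step size to $1$ and preserves the class of Gaussian mixtures. We therefore use step size $1$ in all proofs. Write $G=\nabla U$ and $s=G/2$. For a measurable field $F:\mathbb R^d\to\mathbb R^d$, a leapfrog step $(q,p)\mapsto(q',p')$ consists of a half kick, a drift and a half kick:
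$$
m=p-s(q),\qquad q'=q+F(m),\qquad p'=m-s(q'). \tag{1}
$$
The algorithms use $F=\nabla V$. For any $F$, the composition $\Phi$ of $L$ steps is a volume-preserving bijection, and $\Phi^{-1}$ is the backward motion.

### 2.2 AD-HMC as a Markov Chain

From $q$, AD-HMC draws independent $p,\tilde p\sim\mathfrak g$ and computes $(q',p')=\Phi(q,p)$ and $(\tilde q,\tilde p')=\Phi^{-1}(q',\tilde p)$. It moves to $\tilde q$ with probability
$$
\min\left\{1,\frac{\mathfrak f(\tilde q)\,\mathfrak g(p')\,\mathfrak g(\tilde p')}{\mathfrak f(q)\,\mathfrak g(p)\,\mathfrak g(\tilde p)}\right\}.
$$
This is Algorithm 2 of Ghosh et al. (2021). Let $\rho=(\mathfrak f\otimes\mathfrak g)\circ\Phi^{-1}$. When $q\sim\mathfrak f$, the accepted moves have density
$$
\min\{\rho(q',p')\,\mathfrak g(\tilde p),\ \rho(q',\tilde p)\,\mathfrak g(p')\} \tag{2}
$$
in the variables $(q',p',\tilde p)$. Exchanging $p'$ and $\tilde p$ exchanges $q$ and $\tilde q$, so the chain is reversible.

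Let $\|\mu-\mu'\|_{TV}=\sup_E|\mu(E)-\mu'(E)|$. For a stationary chain $(X_n)$ with kernel $\mathsf P$, put
$$
\beta_n=\int\mathfrak f(q)\,\|\mathsf P^n(q,\cdot)-\mathfrak f\|_{TV}\,dq=\|\mathrm{Law}(X_0,X_n)-\mathfrak f\otimes\mathfrak f\|_{TV}.
$$
From an initial density $h$, the distance to $\mathfrak f$ after $n$ iterations is at most $W\beta_n+\int(h-W\mathfrak f)^+$ for every $W>0$. Theorem 2 thus gives any desired accuracy in one iteration from any prescribed initial density.

### 2.3 Transfers

Call $F$ *admissible* if countably many disjoint open sets cover $\mathbb R^d$ up to a null set, and on each of them $F$ is the gradient of a $C^2$ function.

**Definition 1.** An *$\eta$-transfer of length $L$* consists of an admissible $F$, a probability density $\nu$, and continuous compactly supported probability densities $g_-,g_+$ with the following property. If $(q,p)\sim\mathfrak f\otimes g_-$ and $(q',p')=\Phi(q,p)$, then

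- **T1.** $\|\mathrm{Law}(q',p')-\nu\otimes g_+\|_{TV}\le\eta$;
- **T2.** $\|\mathrm{Law}(q,q')-\mathfrak f\otimes\nu\|_{TV}\le\eta$.

The density $\nu$ need not resemble $\mathfrak f$. AD-HMC permits this because its MH test never evaluates $\mathfrak f(q')$.

**Proposition 1.** *Let $U\in C^2$. Suppose an $\eta$-transfer of length $L$ exists, and let $0<w<(1+\|g_--g_+\|_{TV})^{-1}$. Then there is a finite Gaussian mixture $\mathfrak g$ for which AD-HMC with $L$ steps satisfies $\beta_n\le(1-w^2)^n+60\eta$ for all $n$.*

*Proof.* By Lemma 1 below, we can choose $\mathfrak g\ge w\max(g_-,g_+)$ so that T1 and T2 hold for $F=\nabla V$ with error $\eta'=5\eta$. Put $\rho_-=(\mathfrak f\otimes g_-)\circ\Phi^{-1}$. Then (2) is at least
$$
w^2\min\{\rho_-(q',p')\,g_+(\tilde p),\ \rho_-(q',\tilde p)\,g_+(p')\}.
$$
By T1, both entries of the minimum are within $\eta'$ of $\nu\otimes g_+\otimes g_+$.

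Under this product law, $q$ and $\tilde q$ are conditionally independent given $q'$, with a common conditional law. By T1 and T2, the mean distance from that conditional law to $\mathfrak f$ is at most $2\eta'$. Hence, for every Borel set $E$,
$$
\Pr\big((X_0,X_1)\in E\big)\ge w^2\big((\mathfrak f\otimes\mathfrak f)(E)-6\eta'\big).
$$
If $e(q)$ is the mass of $(w^2\mathfrak f-\mathsf P(q,\cdot))^+$, this says that $\int e\,\mathfrak f\le6w^2\eta'$.

Two copies of the chain at $x$ and $y$ can be coupled to meet in one step with probability at least $w^2-e(x)-e(y)$. Start them independently from $\mathfrak f$. The probability $u_n$ that they have not met satisfies $u_{n+1}\le(1-w^2)u_n+12w^2\eta'$. Thus $\beta_n\le u_n\le(1-w^2)^n+12\eta'$. ∎

**Lemma 1.** *Under the hypotheses of Proposition 1, there is a finite Gaussian mixture $\mathfrak g=e^{-V}\ge w\max(g_-,g_+)$ such that $(\nabla V,\nu,g_\pm)$ is a $5\eta$-transfer.*

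*Proof.* Since $\int\max(g_-,g_+)=1+\|g_--g_+\|_{TV}$, there is a smooth positive density $e^{-V_0}\ge w'\max(g_-,g_+)$ with $w'>w$.

We first correct its gradient. Let $\mu$ be the sum of the laws of the $L$ momenta at which the transfer evaluates $F$. By volume preservation, $\mu$ is absolutely continuous. Write $F=\nabla W_j$ on the open pieces $O_j$. Choose finitely many compact sets $K_j\subset O_j$ that carry all but $\eta/2$ of $\mu$. Choose cutoffs $\chi_j\in C_c^\infty(O_j;[0,1])$ equal to $1$ near $K_j$.

Let $\zeta$ be smooth and $1$-periodic, with $|\zeta|\le1$ and $\zeta'=1$ on $[0,1-\tau]$. Put
$$
V_1=V_0+\tau\sum_j\chi_j\,\zeta\!\left(\theta+\frac{W_j-V_0}{\tau}\right).
$$
Then $V_1\in C^2$ and $|V_1-V_0|\le\tau$. At each point of $\bigcup_jK_j$ we have $\nabla V_1=F$ for all but a fraction $\tau$ of the phases $\theta\in[0,1]$. For small $\tau$, some phase therefore gives $\mu(\nabla V_1\ne F)\le\eta$, and $\nabla V_1$ gives a $2\eta$-transfer. We also require $e^{-2\tau}w'>w$.

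Next, finite Gaussian mixtures $\mathfrak g_k$ converge to $e^{-V_1}/\int e^{-V_1}$ in $C^2_{\rm loc}$: truncate, convolve with a narrow Gaussian, and take Riemann sums. For large $k$ they dominate $w\max(g_-,g_+)$. Their leapfrog maps converge in $C^1_{\rm loc}$.

We use the following fact. If $\Theta_k\to\Theta$ in $C^1_{\rm loc}(\mathbb R^{2d};\mathbb R^{2d})$, then the images of a finite absolutely continuous measure carried by $\{\det D\Theta\ne0\}$ converge in total variation. For a continuous density supported in a small ball, this follows from the inverse function theorem and Scheffé's lemma. The general case follows by linearity and approximation.

Applied to $\Phi$, this fact preserves T1 in the limit. For T2, take $\Theta(q,p)=(q,q')$ with the field $\nabla V_1$. Its critical values form a null set by Sard's theorem, so by T2 its critical set has probability at most $2\eta$. The limiting error in T2 is thus at most $4\eta$. ∎

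## 3. Dimension-Free Mixing of AD-HMC

Let $B=(-\frac12,\frac12)^d$, and let $\mathbb B(z,a)$ denote the open ball with center $z$ and radius $a$.

### 3.1 Global Condition on the Hessian

**Theorem 1.** *Let $U\in C^2$ with $\nabla^2U\succeq\lambda I$ for some $\lambda>0$. For every step size and every $\eta>0$, there is a finite Gaussian mixture $\mathfrak g$ for which AD-HMC with $L=1$ satisfies*
$$
\beta_n\le(3/4)^n+\eta\qquad\text{for all }n.
$$

The forward step will move the position close to the mode and record its cell of origin in the momentum. The backward step then reads a fresh record.

*Proof.* Proposition 1 allows every $w<1/2$, so it suffices to construct transfers of length $1$ with arbitrarily small error.

The map $S=s^{-1}$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with $DS\succ0$. It is the gradient of the Legendre transform of $U/2$. Fix a small $\tau>0$, a radius $R$ with $\mathfrak f(|s|>R)\le\tau$, and a continuous compactly supported probability density $\gamma$.

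For parameters $r,\delta>0$, draw $p$ from $\delta^{-d}\gamma(\cdot/\delta)$. Let $\nu$ be the density of $S(z)$ for $z$ uniform on $rB$. For an offset $u\in rB$, define the admissible field
$$
F_u(m)=S(m-c)-S(-m),\qquad m\in c+rB,\quad c\in u+r\mathbb Z^d.
$$

*Property T1.* Run (1) backward from $(q',p')=(S(z),c+\delta y)$, where $z\in rB$. Then $m=c+z+\delta y$ lies in $c+rB$ for small $\delta$, and
$$
q=S(-m)+S(z)-S(z+\delta y),\qquad p=m+s(q).
$$
As $\delta\to0$, we get $q\to S(-c-z)$ and $p/\delta\to-DS(-c-z)^{-1}DS(z)y$. By volume preservation, the output density in the coordinates $(z,y)$ converges to
$$
k(c,z,y)=\mathfrak f(S(-c-z))\,\det DS(z)\;\gamma\big(-DS(-c-z)^{-1}DS(z)y\big).
$$
The convergence is bounded. It is uniform for $|c|\le R$, bounded $y$, and $z$ in compact subsets of $rB$.

The integral $\int k(c,z,y)\,dy$ is the density of $-s(q)$ at $c+z$, for $q\sim\mathfrak f$. For $|c|\le R$ and $|z|\le1$, the function $k$ is uniformly continuous and has bounded support in $y$. We can therefore fix $r$ so small that, for every $u$,
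$$
\sum_{|c|\le R}\int_{rB}\!\int|k(c,z,y)-k(c,0,y)|\,dy\,dz\le\tau,
$$
and so that the function
$$
p'\longmapsto\sum_{|c|\le R}(r/\delta)^d\,k\big(c,0,(p'-c)/\delta\big)
$$
has mass within $2\tau$ of $1$. Its summands have disjoint supports for small $\delta$. Let $g_+^u$ be its normalization. Then T1 holds with error $O(\tau)$ for small $\delta$, uniformly in $u$.

*Property T2.* Let $\mu_u$ be the law of $(q,q')$ under $F_u$. We have
$$
q'=S(m-c)+\big[q-S(s(q)-p)\big].
$$
Fix $(q,p)$ and draw $u$ uniformly. Then $S(m-c)\sim\nu$, and the bracket does not depend on $u$. The bracket tends to zero with $\delta$. By continuity of translations in $L^1$, we can fix $\delta$ so that $\mathbb E_u\mu_u$ is within $\tau$ of $\mathfrak f\otimes\nu$.

Each $\mu_u$ has a density, since $\partial q'/\partial p=DS(m-c)+DS(-m)\succ0$ almost everywhere. The law of large numbers and Scheffé's lemma then give offsets $u_1,\dots,u_J$ for which $J^{-1}\sum_j\mu_{u_j}$ is within $2\tau$ of $\mathfrak f\otimes\nu$.

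It remains to combine these offsets. Translating the momentum and the field by the same vector leaves the positions unchanged. Choose disjoint balls $\mathbb B(b_j,R+1)$. Set $F=F_{u_j}(\cdot-b_j)$ on the $j$th ball and $F=0$ elsewhere. Let
$$
g_-=\frac1J\sum_j\delta^{-d}\gamma\big((\cdot-b_j)/\delta\big),\qquad g_+=\frac1J\sum_jg_+^{u_j}(\cdot-b_j).
$$
For small $\delta$, the momentum $m$ lies in the intended ball with probability at least $1-\tau$. This is an $O(\tau)$-transfer. ∎

### 3.2 Relaxed Condition on the Hessian

The factor $3/4$ arises because the forward and backward motions use different parts of $\mathfrak g$. With more steps we can arrange $g_-\approx g_+$.

**Theorem 2.** *Suppose that $\nabla^2U$ is bounded and uniformly continuous, and that $\nabla^2U\succeq\lambda I$ outside a ball for some $\lambda>0$. For every step size and every $\eta>0$, there is a finite Gaussian mixture $\mathfrak g$ for which AD-HMC with $L=3$ satisfies $\beta_1\le\eta$. If $\nabla^2U\succeq\lambda I$ everywhere, the same holds with $L=2$.*

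Let $\Lambda=\sup\|\nabla^2U\|$, and note that $|G(q)|\to\infty$ as $|q|\to\infty$. Given a small $\tau>0$, fix the following objects in order.

1. A compactly supported Lipschitz probability density $\tilde{\mathfrak f}$ within $\tau$ of $\mathfrak f$.
2. A matrix $A\succ0$, a radius $a>0$ and an unbounded set $\mathcal Z$ such that $\|A^{-1}\nabla^2U-I\|\le\tau$ and $\nabla^2U\succeq\lambda I$ on $\mathbb B(z,2a)$ for every $z\in\mathcal Z$. These exist by uniform continuity, with $A$ a limit point of the Hessian at infinity.
3. A point $q^*$ with $|s(q^*)|>4\Lambda a+1+\max_{\operatorname{supp}\tilde{\mathfrak f}}|s|$.

A small $r>0$ will be chosen last, and $\nu$ will be uniform on $q^*+rB$. Constants $C_d$ depend only on $d$. Constants $C$ do not depend on $r$ or on where supports are located.

A *packet* is a nonnegative, compactly supported Lipschitz function $\gamma$ of the momentum. Its *entry zone* $E(\gamma)$ is the $1$-neighborhood of $\operatorname{supp}\gamma-s(\operatorname{supp}\tilde{\mathfrak f})$.

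**Lemma 2.** *Let $\rho(q,m)\ge0$ be $\ell$-Lipschitz with support of diameter at most $\ell$. Suppose each slice $\operatorname{supp}\rho(\cdot,m)$ has diameter at most $a'\le a$. For small $r$, there are packets $\gamma_v$ and bounded open sets $Z_v$ with the following properties, where $C$ may depend on $\ell$.*

*(i) There are at most $Cr^{-d}$ packets. Each is $C$-Lipschitz, with support of diameter at most $\Lambda a'$.*

*(ii) The sets $Z_v$ and $E(\gamma_v)$ are all disjoint, and they can be chosen to avoid any prescribed bounded set.*

*(iii) An admissible $F$ can be prescribed on the $Z_v$, and within distance $1$ of the $m$-support of $\rho$, so that the following holds. Let $(q',p')$ result from $(q,m)$ by a drift, a full kick, a drift and a half kick. The images of $\rho$ under $(q',p')$ and under $(q,q')$ differ from*
$$
\nu\otimes r^d\sum_v\gamma_v\qquad\text{and}\qquad\Big(\int\rho\,dm\Big)\otimes\nu,
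$$
*respectively, by at most $C_d\tau\|\rho\|_1+Cr$ in total variation.*

*Proof.* Tile momentum space by the cells $v+rAB$ with $v\in rA\mathbb Z^d$. Put $\bar\rho(q,m)=\rho(q,v)$ on the cell of $v$, so that $\|\bar\rho-\rho\|_1\le Cr$.

Consider those $v$ for which $\rho(\cdot,v)\not\equiv0$. For each of them choose $z_v\in\mathcal Z$, and a vector $b_v$ that translates $\operatorname{supp}\rho(\cdot,v)$ into the closure of $\mathbb B(z_v,a)$. Let $\Gamma_v$ be the inverse of the restriction of $G$ to $\mathbb B(z_v,2a)$. It is the gradient of a local Legendre transform. Put $Z_v=v-G(\mathbb B(z_v,2a))$ and
$$
F(m)=b_v\ \text{ on }v+rAB,\qquad F(m)=q^*-\Gamma_v(v-m)\ \text{ on }Z_v.
$$
Define $\gamma_v$ by
$$
\gamma_v\big(v-G(q+b_v)-s(q^*)\big)=\rho(q,v)\qquad\text{for }q+b_v\in\mathbb B(z_v,2a),
$$
and let it vanish elsewhere. This gives (i).

The choice of $q^*$ separates $Z_v$ from $E(\gamma_v)$. Both sets go to infinity with $z_v$. Choosing the $z_v$ one at a time gives (ii), and also keeps the $Z_v$ away from the cells.

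Let $B'=(1-\tau\sqrt d)B$. For $q_1=q+b_v\in\mathbb B(z_v,3a/2)$ and $x\in B'$, set
$$
m(x)=v+G(q_1)-G(q_1-rx).
$$
Then $m(x)=v+rA(x+e)$ with $|e|\le\tau|x|$, so $m(x)$ lies in the cell of $v$. Starting from $(q,m(x))$, the first drift reaches $q_1$. The kick then gives the momentum $v-G(q_1-rx)\in Z_v$. Consequently
$$
q'=q^*+rx,\qquad p'=v-G(q_1-rx)-s(q^*+rx). \tag{3}
$$

The map $x\mapsto m(x)$ is injective, with Jacobian at least $(1-\tau)^dr^d\det A$. If $m$ is uniform on its cell and $q$ is fixed, then $q'$ has density at least $(1-\tau)^dr^{-d}$ on $q^*+rB'$. This proves the second approximation in (iii) for $\bar\rho$, and hence for $\rho$.

For the first approximation, take $x\in B'$ and $p'=v-G(\bar q+b_v)-s(q^*)\in\operatorname{supp}\gamma_v$. Equation (3) has a solution $q$ with $|q-\bar q|\le Cr$. The output density at $(q^*+rx,p')$ is therefore
$$
\rho(q,m(x))=\gamma_v(p')+O(r).
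$$
The set of all these points has volume at most $C$. It carries all but a fraction $C_d\tau$ of the mass of $\nu\otimes r^d\sum_v\gamma_v$. Finally, the two total masses agree to the stated accuracy, because
$$
r^d\sum_v\int\gamma_v=r^d\sum_v\int\rho(q,v)\det\nabla^2U(q+b_v)\,dq=(1+O(d\tau))\|\bar\rho\|_1.\qquad∎
$$

*Proof of Theorem 2.* We first explain how to process one packet $\gamma$. After the first half kick, $\tilde{\mathfrak f}\otimes\gamma$ becomes
$$
\rho(q,m)=\tilde{\mathfrak f}(q)\,\gamma(m+s(q)).
$$

Suppose $U$ is strongly convex and $L=2$. The slices of $\rho$ have diameter at most $(2/\lambda)\operatorname{diam}\operatorname{supp}\gamma$. If this is at most $a$, apply Lemma 2 directly. The new packets have diameter at most $2\Lambda/\lambda$ times that of $\gamma$.

In the general case, with $L=3$, the first drift serves to make the slices small. Tile momentum space by cubes of diameter $\min(1,\lambda a)$. In each cube $c$, take a translate $0\le\chi_c\le1$ of one Lipschitz cutoff that is supported inside the cube and equals $1$ on a fraction $1-\tau$ of it. By averaging, some shift of the tiling makes $\sum_c\chi_c\rho$ retain a fraction $1-\tau$ of the mass.

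Set $F=b_c$ on each cube that meets the $m$-support of $\rho$. After a drift and a full kick, $\chi_c\rho$ becomes
$$
\rho_c(q,m)=(\chi_c\rho)(q-b_c,\ m+G(q)).
$$
Choose $b_c$ so large that $U$ is $\lambda$-strongly convex on a ball containing $b_c+\operatorname{supp}\tilde{\mathfrak f}$. The slices of $\rho_c$ then have diameter at most $a$. Enlarge $b_c$ further so that the $1$-neighborhood of the $m$-support of $\rho_c$ avoids all sets used so far. Apply Lemma 2 to each of these at most $C$ functions.

Now fix an integer $J$, and let $\tau$ be small compared with $1/(C_dJ)$. Start with a single packet $g_0$ of mass $1$. Process it, then process the packets it produces, and continue for $J$ generations. When $L=2$, choose the support of $g_0$ small enough that the slice condition holds in all $J$ generations. Reserve each entry zone when its packet is created. By (ii), $F$ is never prescribed twice at the same point. Set $F=0$ elsewhere.

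Let $g_k$ be $r^{kd}$ times the sum of the packets of generation $k$. By induction and (i), there are at most $Cr^{-kd}$ such packets, and their Lipschitz constants and diameters are bounded independently of $r$. Summing (iii) gives
$$
\|\Phi_\#(\tilde{\mathfrak f}\otimes g_k)-\nu\otimes g_{k+1}\|_{TV}\le C_d\tau\|g_k\|_1+Cr,\qquad0\le k<J.
$$
The same bound holds between the joint measure of the initial and final positions and $\|g_k\|_1\,\tilde{\mathfrak f}\otimes\nu$. In particular, $|\,\|g_k\|_1-1|\le C_dJ\tau+Cr$.

As in the Krylov–Bogolyubov argument, we average over generations. Let $g_-$ and $g_+$ be the normalizations of $\sum_{k=0}^{J-1}g_k$ and $\sum_{k=1}^Jg_k$. Replacing $\tilde{\mathfrak f}$ by $\mathfrak f$ costs at most $2\tau$. We obtain a transfer with error $C_dJ\tau+Cr$, and
$$
\|g_--g_+\|_{TV}\le1/J+C_dJ\tau+Cr.
$$
Take $J$ large, then $\tau$ small, then $r$ small. Proposition 1 applies with $w$ arbitrarily close to $1$. ∎

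## 4. Single-Step HMC with an Arbitrary Momentum Distribution

*Single-step HMC* draws $p\sim\mathfrak g$ and takes one leapfrog step, forward or backward according to a fair coin. It accepts with probability $\min\{1,\mathfrak f(q')\mathfrak g(p')/(\mathfrak f(q)\mathfrak g(p))\}$. The coin makes the chain reversible for every $\mathfrak g$. For symmetric $\mathfrak g$ the chain is standard HMC with $L=1$, and for Gaussian $\mathfrak g$ it is MALA with an arbitrary preconditioner.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $d\ge2$, there is a strongly convex $U$ on $\mathbb R^d$ with bounded and Lipschitz Hessian such that, for every momentum density $e^{-V}$ with $V\in C^1$ and every step size, single-step HMC has spectral gap at most $C/d^2$ and satisfies $\beta_n\ge1/2$ for all $n\le d^2/C$.*

Together with Theorem 1, this gives the following separation.

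**Corollary 1.** *On this target, AD-HMC with a suitable Gaussian mixture reaches $\beta_n<1/2$ in three iterations, using six leapfrog steps in total. Single-step HMC needs $\Omega(d^2)$ steps with any momentum distribution.*

### 4.1 The Target

We use two published results.

- Ball (1991, Theorem 5): there is an absolute $c_0>0$ such that every $\mathbb R^d$ contains a symmetric convex body $K$ of volume $1$ whose orthogonal projections onto hyperplanes all have $(d-1)$-dimensional volume at least $c_0\sqrt d$.
- Stein (1970, Chapter III): the maximal function $\phi^*=\sup_{t>0}|e^{t\Delta}\phi|$ satisfies $\|\phi^*\|_2\le C\|\phi\|_2$, with $C$ independent of $d$.

After halving $c_0$, we may assume that $K$ is strictly convex and that its norm $N$ is smooth away from $0$. Indeed, any norm is a limit of norms of the form $(\sum_i\langle a_i,q\rangle^{2k})^{1/2k}$.

For a unit vector $e$, the function $t\mapsto|K\cap(K-te)|^{1/d}$ is concave on its support, by the Brunn–Minkowski inequality. Its right derivative at $0$ is $-1/d$ times the volume of the projection of $K$ along $e$. Hence
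$$
|K\cap(K-x)|\le\big(1-c_0|x|/\sqrt d\big)_+^d\le e^{-c_0\sqrt d\,|x|}. \tag{4}
$$
In particular, $\operatorname{diam}K\le\sqrt d/c_0$.

For an integer $M\ge3$, let $\vartheta(t)=t^M$ on $[0,1]$, continued for $t\ge1$ by its second-order Taylor polynomial at $1$. Define
$$
U(q)=\vartheta(N(q))+M^{-M}|q|^2+\text{const}.
$$
This potential has the properties required in Theorem 3. By dominated convergence, $\sqrt{\mathfrak f}\to1_K$ in $L^2$ as $M\to\infty$. All limits below are taken as $M\to\infty$ with $d$ fixed.

### 4.2 Frequency Localization

We will split $\sqrt{\mathfrak g}(m\pm s(q))$ into a slowly varying part and a rapidly oscillating part. The first behaves like a random walk in $K$ and is controlled by (4). The second oscillates in the direction $\nabla N(q)$. A drift translates $q$ and so preserves this direction, which determines the line through $0$ and $q$.

For $\omega\in\mathbb R^d$, put $t_\omega=\min(1,|\omega|^{-1/M})$ and
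$$
l_\omega=1_K\,e^{-N^{2M}|\omega|^2},\qquad h_\omega=\sqrt{\mathfrak f}\,e^{i\omega\cdot s}-l_\omega.
$$
Let $\sigma(D)$ denote the Fourier multiplier in $q$ with symbol $\sigma$. Let $\Pi_R$ be the projection onto frequencies $|\xi|\le R$.

**Lemma 3.** *The following limits hold in $L^2(dq)$, uniformly in $\omega$:*

*(a) $l_\omega-1_{t_\omega K}\to0$;*

*(b) $\Pi_Rh_\omega\to0$ for each fixed $R$;*

*(c) $\sigma(D)h_\omega-\sigma(\nabla N)h_\omega\to0$ for each continuous, even, $0$-homogeneous $\sigma$ on $\mathbb R^d\setminus\{0\}$.*

*Proof.* By compactness it suffices to treat sequences $\omega=\omega_M\ne0$ with $t_\omega\to t\in[0,1]$ and $\omega/|\omega|\to e$. The case $\omega=0$ is immediate. On $K$ the phase is
$$
\varphi=\omega\cdot s=\tfrac M2N^{M-1}\,\omega\cdot\nabla N+M^{-M}\omega\cdot q.
$$
Where $N<t$, both $|\omega|N^M$ and $\varphi$ tend to $0$. Where $t<N<1$, the quantity $|\omega|N^M$ grows at least exponentially. Dominated convergence gives (a), and also $h_\omega-1_{K\setminus tK}e^{i\varphi}\to0$.

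The set $\{e\cdot\nabla N=0\}$ is null, since $N$ is strictly convex on every line that misses the origin. It therefore suffices to prove (b) and (c) for smooth $\sigma$, with $h_\omega$ replaced by $\chi e^{i\varphi}$. Here $\chi$ is a fixed smooth function with compact support in $\{t<N<1,\ e\cdot\nabla N\ne0\}$. Constants in the rest of this proof may depend on $K$, $\chi$ and $\sigma$. Near $\operatorname{supp}\chi$,
$$
\nabla\varphi=\tfrac{M(M-1)}2|\omega|N^{M-2}\big((e\cdot\nabla N)\nabla N+o(1)\big),\qquad\|\nabla^2\varphi\|\le CM^3|\omega|N^M. \tag{5}
$$

Split $\chi$ into at most $M+1$ smooth pieces $\chi_j$, supported where $|MN-j|\le1$, with $|\chi_j|\le C$ and $|\nabla\chi_j|\le CM$. For each nonzero piece put $\Lambda_j=M^2|\omega|(j/M)^M$. Then $\Lambda_j\ge e^{cM}$ for some $c>0$ and all large $M$. Within distance $1/M$ of $\operatorname{supp}\chi_j$, (5) gives
$$
C^{-1}\Lambda_j\le|\nabla\varphi|\le C\Lambda_j,\qquad\|\nabla^2\varphi\|\le CM\Lambda_j.
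$$
Consequently $u_j=\chi_je^{i\varphi}$ satisfies
$$
\big\|u_j(\cdot-z/\Lambda_j)-e^{-iz\cdot\nabla\varphi/\Lambda_j}u_j\big\|_2\le CM(|z|+|z|^2)/\Lambda_j.
$$
For $|z|\le\Lambda_j/M$ this is Taylor's formula. For larger $z$ it holds because the left side is bounded.

Integrating against the convolution kernel of $b(D)$, for $b\in C_c^\infty$, gives
$$
\|b(D/\Lambda_j)u_j-b(\nabla\varphi/\Lambda_j)u_j\|_2\le C_bMe^{-cM}. \tag{6}
$$
Choose $b_0\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ on $C^{-1}\le|\xi|\le C$. By (6), $u_j$ equals $b_0(D/\Lambda_j)u_j$ up to an error $O(Me^{-cM})$. Since $\Pi_Rb_0(D/\Lambda_j)=0$ for large $M$, summing over $j$ proves (b).

Applying (6) also to $b=\sigma b_0$ gives $\sigma(D)u_j=\sigma(\nabla\varphi)u_j+O(Me^{-cM})$. By (5), $\sigma(\nabla\varphi)\to\sigma(\nabla N)$ uniformly on $\operatorname{supp}\chi$. Summing over $j$ proves (c). ∎

### 4.3 Proof of Theorem 3

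In this subsection $C$ is an absolute constant. Let $k_{ij}(q)=q_iq_j/|q|^2$ and
$$
\mathfrak d(q,q')=1-\sum_{i,j}k_{ij}(q)k_{ij}(q')=\tfrac12\sum_{i,j}\big(k_{ij}(q)-k_{ij}(q')\big)^2.
$$
This is the squared sine of the angle between $q$ and $q'$. We claim that one sufficiently large $M$ gives
$$
\mathbb E\,\mathfrak d(X_0,X_1)\le C/d^2 \tag{7}
$$
for every density $\mathfrak g$ and every measurable $F$. Negating the momentum turns a backward step into a forward step for another such pair, so we treat only the forward step.

Put $\phi=\sqrt{\mathfrak g}$ and $\Psi_\pm(m,q)=\sqrt{\mathfrak f(q)}\,\phi(m\pm s(q))$. These are unit vectors in $L^2(dm\,dq)$. The unitary operator $(\mathsf TY)(m,q)=Y(m,q+F(m))$ commutes with every Fourier multiplier in $q$. Define
$$
\mathcal B(X,Y)=\iint X\cdot\mathsf TY\cdot\mathfrak d(q,q+F(m))\,dq\,dm=\langle X,\mathsf TY\rangle-\sum_{i,j}\langle k_{ij}X,\mathsf Tk_{ij}Y\rangle.
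$$
The accepted moves have density $\min\{\Psi_+^2,(\mathsf T\Psi_-)^2\}\le\Psi_+\mathsf T\Psi_-$ in the variables $(m,q)$. It therefore suffices to bound $\mathcal B(\Psi_+,\Psi_-)$.

Write $\Psi_\pm=\Psi_0+H_\pm$, where
$$
\Psi_0(m,q)=1_K(q)\,\big(e^{N(q)^{2M}\Delta}\phi\big)(m).
$$
The Fourier transforms of $\Psi_0$ and $H_\pm$ in $m$ are $\hat\phi(\omega)l_\omega(q)$ and $\hat\phi(\omega)h_{\pm\omega}(q)$. By Plancherel's theorem, any bounded operator $\mathsf A$ acting on $q$ alone satisfies
$$
\|\mathsf A\Psi_0\|\le\sup_\omega\|\mathsf Al_\omega\|_2,\qquad\|\mathsf AH_\pm\|\le\sup_\omega\|\mathsf Ah_\omega\|_2. \tag{8}
$$
In particular $\|\Psi_0\|\le1$ and $\|H_\pm\|\le2$. By (8), all the limits below are uniform in $\mathfrak g$ and $F$.

*The oscillating term.* For $\xi\ne0$, let $x(\xi)$ be the unique maximizer of $\langle\xi,\cdot\rangle$ on $K$, and put $\sigma_{ij}(\xi)=k_{ij}(x(\xi))$. These symbols are continuous, even and $0$-homogeneous. They satisfy $\sigma_{ij}(\nabla N(q))=k_{ij}(q)$ and $\sum_{i,j}\sigma_{ij}^2=1$. By Lemma 3(c),
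$$
\mathcal B(H_+,H_-)=\langle H_+,\mathsf TH_-\rangle-\sum_{i,j}\langle\sigma_{ij}(D)H_+,\mathsf T\sigma_{ij}(D)H_-\rangle+o(1)=o(1).
$$

*The cross terms.* Let $k$ be $1$ or one of the $k_{ij}$. Both $|\langle k\Psi_0,\mathsf TkH_-\rangle|$ and $|\langle kH_+,\mathsf Tk\Psi_0\rangle|$ are at most
$$
2\|(I-\Pi_R)k\Psi_0\|+\max_\pm\|\Pi_RkH_\pm\|.
$$
For fixed $R$, the second term tends to zero by Lemma 3(b) and (c). The family $\{k1_{tK}:0\le t\le1\}$ is compact in $L^2$. By Lemma 3(a), the upper limit of the first term therefore tends to zero as $R\to\infty$. Thus $\mathcal B(\Psi_0,H_-)$ and $\mathcal B(H_+,\Psi_0)$ are $o(1)$.

*The slow term.* We have $0\le\Psi_0(m,q)\le1_K(q)\phi^*(m)$ and $\mathfrak d(q,q+x)\le\min\{1,|x|^2/|q|^2\}$. The ball of radius $\sqrt d/10$ has volume at most $2^{-d}$. Stein's inequality and (4) give
$$
\mathcal B(\Psi_0,\Psi_0)\le\|\phi^*\|_2^2\,\sup_x\Big(2^{-d}+\frac{100|x|^2}{d}\,e^{-c_0\sqrt d\,|x|}\Big)\le\frac C{d^2}.
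$$
This proves (7).

Now let $q,q'$ be independent and uniform on $K$. Given $q$, the event $\mathfrak d(q,q')\le\alpha^2$ confines $q'$ to a cylinder of radius $\alpha\sqrt d/c_0$ and length $2\sqrt d/c_0$. Its volume is at most $C\sqrt d\,(C\alpha)^{d-1}$. For a small absolute $\alpha$, this is below $1/8$ for all $d\ge2$. For large $M$ it follows that
$$
(\mathfrak f\otimes\mathfrak f)(\mathfrak d\le\alpha^2)\le\tfrac14,\qquad\sum_{i,j}\operatorname{Var}_{\mathfrak f}k_{ij}=\mathbb E_{\mathfrak f\otimes\mathfrak f}\,\mathfrak d\ge\tfrac34\alpha^2.
$$

On the other hand,
$$
\mathbb E\,\mathfrak d(X_0,X_n)=\sum_{i,j}\langle k_{ij},(I-\mathsf P^n)k_{ij}\rangle_{L^2(\mathfrak f)}.
$$
With $n=1$, (7) bounds the spectral gap by $C/d^2$. Reversibility gives $I-\mathsf P^n\preceq n(I-\mathsf P)$, so $\mathbb E\,\mathfrak d(X_0,X_n)\le Cn/d^2$. By Markov's inequality,
$$
\beta_n\ge\Pr\big(\mathfrak d(X_0,X_n)\le\alpha^2\big)-\frac14\ge\frac34-\frac{Cn}{\alpha^2d^2}.
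$$
This is at least $1/2$ for $n\le\alpha^2d^2/(4C)$. ∎

## 5. Conclusions

With unrestricted Gaussian mixture momenta, AD-HMC comes arbitrarily close to independent sampling using at most three leapfrog steps in each direction. On strongly log-concave targets, one step in each direction already gives dimension-free mixing. For single-step HMC, no choice of momentum avoids a worst-case cost of at least order $d^2$.

Our upper bounds average over the starting point and do not assert geometric ergodicity. We have not determined how many mixture components are necessary, whether log-concave momenta can achieve the same speed, or whether a polynomial lower bound for all momenta holds at bounded condition number.
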